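# Swapping Data and Model in the Invariant Statistical Loss: A Sharp Comparison and a Generic Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The invariant statistical loss (ISL) ranks a data point among $K$ model samples, while dual-ISL ranks a model sample among $K$ data points. The swap was introduced to gain convexity. We ask whether it also changes which models the loss accepts. On the line, we prove that if one rank histogram is within $\varepsilon\le1/2$ of uniform in $\ell^1$, then the other is within $O(1/K+1/\log(1/\varepsilon))$. This holds for all densities with an absolute constant, and its order is sharp for every $K\ge2$ and every $\varepsilon$. The upper bound passes to the sliced losses with no dependence on dimension. The exact zeros of the two sliced losses nevertheless behave in opposite ways. For a Baire-generic smooth positive target in dimension $d\ge3$, sliced dual-ISL with $K=2$ vanishes at no other distribution with finite mean. For the same target, the classical sliced ISL has spurious zeros for every $K$.

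## 1 Introduction

An implicit generative model provides samples but no likelihood, so it must be trained by comparing samples. The ISL [dF+24a] does this through ranks: it penalizes any departure from uniformity in the rank of a data point among $K$ generated points. Multivariate data are handled by averaging over one-dimensional projections [dF+24b]. De Frutos, Vázquez, Olmos and Míguez [dF+25] exchanged the roles of data and model, and showed that the resulting dual-ISL is convex in the model density.

Training takes place at finite $K$, where each loss sees only part of the discrepancy. This raises a question: **must a model that fits under one loss also fit under the other?** Write $D_K(p,\tilde p)$ and $D_K(\tilde p,p)$ for the $\ell^1$ errors of the classical and dual histograms. Our first answer is

$$
\sup\bigl\{D_K(\tilde p,p):D_K(p,\tilde p)\le\varepsilon\bigr\}\;\asymp\;\frac1K+\frac1{\log(1/\varepsilon)},
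\qquad K\ge2,\quad 0\le\varepsilon\le\tfrac12 .
$$

Thus the losses control each other down to the level $1/K$, although one can be exponentially smaller than the other. Our second answer concerns zero loss. For generic targets in dimension $d\ge3$, the sliced dual loss identifies the target already at $K=2$, while the classical one fails at every order.

The closest earlier work is by Stein and de Frutos [SdF26]. They prove that $D_K$ increases to the $L^1$ distance when the density ratio is continuous in quantile coordinates, so both losses have the same limit for a fixed regular pair. Their rates, like the bounds in [dF+25], depend on the smoothness of that ratio and give no comparison uniform over pairs. Tian, Kong and Valiant [TKV17] and Vinayak et al. [V+19] recover a mixing law from a binomial mixture in Wasserstein distance. We borrow their use of polynomial test functions, but must control a nonlinear functional of the mixing law. The identification statements in [dF+25, SdF26] require $K\to\infty$. Refinements of the Cramér–Wold theorem such as [BMR97] use fewer projections, but need the entire law of each.

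## 2 The ISL and its dual

### 2.1 Rank histograms

Let $\alpha,\beta$ be probability measures on $\mathbb R$, where $\beta$ has a continuous cdf $F_\beta$. We identify densities with their measures. The rank of one draw from $\alpha$ among $K$ draws from $\beta$ has pmf

$$
\mathbb Q_K(n)=\int b_{n,K}(F_\beta)\,d\alpha,\qquad b_{n,K}(u)=\binom Kn u^n(1-u)^{K-n}.
$$

We use the discrepancy

$$
D_K(\alpha,\beta)=\sum_{n=0}^K\Bigl|\mathbb Q_K(n)-\frac1{K+1}\Bigr|\in[0,2],
$$

which is $(K+1)d_K$ in the notation of [dF+25]. For a target $p$ and a model $\tilde p$, the ISL is $D_K(p,\tilde p)$ and the dual-ISL is $D_K(\tilde p,p)$. Since the Bernstein polynomials form a basis, $D_K(\alpha,\beta)=0$ if and only if

$$
\int h(F_\beta)\,d\alpha=\int_0^1h(u)\,du\quad\text{for every polynomial $h$ of degree at most $K$.}\tag{1}
$$

On $\mathbb R^d$, let $s\#\alpha$ be the law of $s^\top x$ under $\alpha$. The sliced discrepancy $D_K^{\mathbb S}(\alpha,\beta)$ is the average of $D_K(s\#\alpha,s\#\beta)$ over uniformly distributed $s\in\mathbb S^{d-1}$.

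### 2.2 Common zeros

The two losses coincide for $K=1$. For densities on $\mathbb R$ with cdfs $F$ and $\tilde F$, integration by parts gives a form of Lehmann's identity [Leh51],

$$
\int\tilde F^2\,dF+\int F^2\,d\tilde F=\frac23+\int(F-\tilde F)^2\,dF.\tag{2}
$$

Hence, for $K\ge2$, the losses vanish simultaneously only when $p=\tilde p$. A sliced version of this Cramér–von Mises functional is studied in [KBW20].

## 3 A sharp comparison of ISL and dual-ISL

Define $\ell(\varepsilon)=1/(3+\log(1/\varepsilon))$ for $0<\varepsilon\le2$, and $\ell(0)=0$. This function is increasing and concave on $[0,2]$.

**Theorem 3.1 (Sharp comparison).** *There are absolute constants $c,C>0$ such that the following hold for every $K\ge2$.*

*(i) All densities $p,\tilde p$ on $\mathbb R$ satisfy*

$$
D_K(\tilde p,p)\le C\Bigl(\frac1K+\ell\bigl(D_K(p,\tilde p)\bigr)\Bigr).
$$

*(ii) For every $\varepsilon\in[0,2]$ there are densities with $\frac12\tilde p\le p\le\frac32\tilde p$ such that*

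$$
D_K(p,\tilde p)\le\varepsilon,\qquad D_K(\tilde p,p)\ge c\Bigl(\frac1K+\ell(\varepsilon)\Bigr).
$$

*Either one of the two densities may be prescribed arbitrarily.*

*Proof.* See Appendix A. ∎

Renaming the densities gives the comparison in the other direction. In particular, along any sequence of pairs with $K\to\infty$, one loss tends to zero if and only if the other does. Part (ii) shows that the logarithm cannot be replaced by a power, even for a Gaussian target and a bounded density ratio.

The rate has a simple explanation. Put $L=\min\{K,1/\ell(\varepsilon)\}$. One histogram controls the oscillations of $F-\tilde F$, in rank coordinates, up to frequency $m\asymp\sqrt{KL}$. Monotonicity of the cdfs limits faster oscillations to a typical amplitude of $1/m$. These enter the other histogram at second order and contribute $K/m^2\asymp1/L$. The bound is attained by the beat between two fast oscillations whose frequencies differ by about $2\sqrt K$.

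Jensen's inequality extends part (i) to every dimension.

**Corollary 3.2 (Comparison under slicing).** *With the same constant $C$, all densities on $\mathbb R^d$ satisfy*

$$
D^{\mathbb S}_K(\tilde p,p)\le C\Bigl(\frac1K+\ell\bigl(D^{\mathbb S}_K(p,\tilde p)\bigr)\Bigr).
$$

## 4 Exact zeros of the sliced losses

A zero of either sliced loss satisfies $K$ equations per direction. These prescribe $K$ functions of $d-1$ variables, whereas a density is a function of $d$ variables. One therefore expects spurious zeros at every finite order. For generic targets in dimension $d\ge3$ and models with finite mean, this expectation is correct for exactly one of the two losses.

Let $\mathcal D$ be the set of $C^\infty$ probability densities on $\mathbb R^d$ with all moments finite. Give it the topology of the norms

$$
\|f\|_{(n)}=\int(1+|x|)^n|f(x)|\,dx+\|f\|_{C^n(\{|x|\le n\})},\qquad n\ge1.
$$

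It is a closed subset of a Fréchet space, and hence a Baire space. A property is *generic* if it holds on a dense $G_\delta$ subset. Strict positivity is generic. Both the compactly supported members of $\mathcal D$ and the strictly positive Schwartz densities are dense.

### 4.1 Spurious zeros

**Theorem 4.1 (Spurious zeros of ISL are stable).** *Let $d\ge2$ and $K,k\ge1$, and let $p_0$ be a strictly positive Schwartz density.*

*(i) For every $p$ in some neighbourhood of $p_0$ in $\mathcal D$, there is a smooth positive density $\tilde p\ne p$ with finite $k$-th moment and $D_K^{\mathbb S}(p,\tilde p)=0$.*

*(ii) There is also a smooth positive density $\tilde p\neq p_0$ with finite $k$-th moment and $D_K^{\mathbb S}(\tilde p,p_0)=0$.*

*Proof.* See Appendix B.1. ∎

In particular, neither loss identifies a finite Gaussian mixture at any finite order. The difference is that part (ii) does not extend to a neighbourhood of $p_0$ when $d\ge3$.

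### 4.2 Generic separation

**Theorem 4.2 (Generic separation).** *Let $d\ge3$. A generic $p\in\mathcal D$ is strictly positive and has both of the following properties.*

*(i) If $\mu$ is a probability measure with finite mean and $D_K^{\mathbb S}(\mu,p)=0$ for some $K\ge2$, then $\mu=p$.*

*(ii) For every $K,k\ge1$, there is a smooth positive density $\tilde p\ne p$ with finite $k$-th moment and $D_K^{\mathbb S}(p,\tilde p)=0$.*

*Proof.* See Appendix B.2–B.4. ∎

To prove (i), we add a small mass to the target along a distant segment. This creates a kink in the dual histogram as the direction crosses the normal space of the segment. A zero-loss model must cancel the kink, which constrains its mass near every hyperplane through the segment. Finitely many such perturbations force, in the limit, one whole projection of the model to be correct. The classical histogram of a smooth model has no such kink, because it is linear in the target.

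**Remark 4.3.** Part (i) fails for every target when $K=1$, since adding independent symmetric noise leaves the two-bin histogram uniform. It also fails for every target and every $K$ when $d=1$, by Theorem 3.1(ii) with $\varepsilon=0$.

## 5 Summary and concluding remarks

Exchanging data and model changes the size of the loss by a controlled amount. On the line, the worst case has exact order $1/K+1/\log(1/\varepsilon)$, and the same upper bound holds after slicing. The exchange has a much stronger effect on exact minimizers. For generic full-dimensional targets with $d\ge3$, it replaces a loss with spurious zeros at all orders by one whose only finite-mean zero is the target.

## A Proofs of Section 3

This appendix proves:

- two estimates describing which frequencies a histogram sees (Lemma A.1);
- the upper bound in Theorem 3.1;
- the matching lower bound.

All unnamed constants in this appendix are absolute. Put $w(v)=v(1-v)$ and $v(\theta)=(1-\cos\theta)/2$, so that $dv=\sqrt w\,d\theta=\frac12\sin\theta\,d\theta$ on $[0,\pi]$. For a signed measure $\nu$ on $[0,1]$, write $|\nu|_K=\sum_n|\int b_{n,K}\,d\nu|$.

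Let $\Lambda$ be the cdf of $\tilde F(Y)$ for $Y\sim p$. Then $\Lambda=F\circ\tilde F^{-1}$ on $(0,1)$, where $\tilde F^{-1}(v)=\max\{x:\tilde F(x)\le v\}$. Consequently,

$$
D_K(p,\tilde p)=|d\Lambda-dv|_K,\qquad D_K(\tilde p,p)=|\Lambda\#dv-dv|_K,\tag{3}
$$

where $\Lambda\#dv$ is the image of Lebesgue measure under $\Lambda$.

### A.1 Frequencies seen by a histogram

Part (a) below is related to [V+19, Proposition 4.2]. That estimate has a prefactor polynomial in $K$, and we need one without it.

**Lemma A.1.** *(a) If $P$ is a polynomial of degree at most $m\le K/2$, then*

$$
\Bigl|\int P\,d\nu\Bigr|\le e^{4m^2/K}\|P\|_\infty|\nu|_K .
$$

*(b) If $\nu=g\,dv$ annihilates all polynomials of degree less than $m$, then $|\nu|_K\le e^{-m^2/(2K+2)}\|g\|_2$. If moreover $m>K$, then $|\nu|_K=0$.*

*Proof.* The Bernstein–Durrmeyer operator

$$
M_Kf=(K+1)\sum_nb_{n,K}\int_0^1 b_{n,K}f
$$

is self-adjoint on $L^2[0,1]$. By [Der81], the shifted Legendre polynomial of degree $j$ is an eigenfunction. Its eigenvalue is zero for $j>K$, and otherwise it is

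$$
\beta_{j,K}=\prod_{i=1}^j\frac{K+1-i}{K+1+i}\le e^{-j(j+1)/(K+1)} .
$$

Cauchy–Schwarz gives $|g\,dv|_K^2\le\langle g,M_Kg\rangle$, which proves (b).

The same polynomials are eigenfunctions of $\mathcal Lf=-(wf')'$, with eigenvalues $j(j+1)$. We have $\beta_{j,k-1}/\beta_{j,k}=1-j(j+1)/(k(k+1))$, a standard recursion (cf. [BX91]), and $\beta_{j,k}\to1$ as $k\to\infty$. On polynomials of degree at most $m$, therefore,

$$
M_K^{-1}=\prod_{k>K}\Bigl(I-\frac{\mathcal L}{k(k+1)}\Bigr)^{-1}.
$$

With $x=\cos\theta$ we have $\mathcal L=-\partial_\theta^2+x\partial_x$. The Bernstein and Markov inequalities give $\|\mathcal L\|\le2m^2$ on this space, in the supremum norm. Since $2m^2/(k(k+1))\le1/2$, the $k$-th factor has norm at most $\exp(4m^2/(k(k+1)))$. Hence $\|M_K^{-1}\|\le e^{4m^2/K}$.

Finally, the Bernstein coefficients of $P=M_K(M_K^{-1}P)$ are averages of $M_K^{-1}P$. This proves (a). ∎

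### A.2 Proof of Theorem 3.1(i)

Let $\varepsilon=D_K(p,\tilde p)$ and $L=\min\{K,1/\ell(\varepsilon)\}$. We must show that $D_K(\tilde p,p)\le C/L$. Since $D_K\le2$, we may assume that $L$ exceeds a large absolute constant. Set

$$
m=\tfrac14\sqrt{KL}\in[L/4,K/4],\qquad\eta=e^{-L/2}.
$$

As $\varepsilon\le e^{3-L}$, Lemma A.1(a) gives

$$
\Bigl|\int P\,(d\Lambda-dv)\Bigr|\le\eta\|P\|_\infty\qquad(\deg P\le m).\tag{4}
$$

**The test function.** By (3), there is a choice of signs in $\phi=\sum_n\pm b_{n,K}$ such that

$$
D_K(\tilde p,p)=\int_0^1\phi(\Lambda(v))\,dv-\int_0^1\phi(v)\,dv.\tag{5}
$$

Let $S_n=b_{n,K}'/b_{n,K}$ be the binomial score. Then $S_n'\le0$ and $\sum b_{n,K}S_n^2=-\sum b_{n,K}S_n'=K/w$. Since $b_{n,K}''=b_{n,K}(S_n^2+S_n')$, we obtain

$$
|\phi|\le1,\qquad|\phi'|\le\sqrt{K/w},\qquad|\phi''|\le2K/w.\tag{6}
$$

**Splitting the frequencies.** As in Esseen's smoothing inequality, we combine band-limited kernels with monotonicity. Extend $E(\theta)=\Lambda(v(\theta))-v(\theta)$ from $(0,\pi)$ to an odd $2\pi$-periodic function. Its distributional derivative $E'$ is an even positive measure minus $\frac12|\sin\theta|\,d\theta$. Thus

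$$
|E'|\le E'+|\sin\theta|\,d\theta.\tag{7}
$$

The pairing of $E'$ with $P\circ v$ over one period is $2\int P\,(d\Lambda-dv)$, including any endpoint atoms.

For a function $\psi$ on $\mathbb R$, write $\psi_m(t)=m\psi(mt)$. Suppose $\psi$ is even and integrable, with Fourier transform supported in $[-1,1]$. Convolution with $\psi_m$ sends bounded periodic functions to trigonometric polynomials of degree at most $m$, whose even parts have the form $P\circ v$. Duality and (4) give

$$
\|\psi_m*E'\|_{L^1(-\pi,\pi)}\le2\eta\|\psi\|_1.\tag{8}
$$

Fix such a $\psi$ that is also Schwartz and nonnegative, with integral one. Put $E_0=\psi_m*E$. This function is odd, so

$$
\|E_0\|_\infty\le\|E_0'\|_1\le2\eta.\tag{9}
$$

The function $\zeta(t)=-\int_{|t|}^\infty(u-|t|)\psi(u)\,du$ satisfies $\zeta''=\delta_0-\psi$. Hence $H=m^{-2}\zeta_m*E'$ is Lipschitz, and almost everywhere

$$
H'=m^{-1}(\zeta')_m*E'=E-E_0.
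$$

Both $|\zeta|$ and $|\zeta'|$ are bounded by a multiple of the band-limited function $\omega=\psi*(1+|\cdot|)^{-4}$. Put $Z=|\omega_m*E'|$. By (7) and (8),

$$
m|H'|+m^2|H|\le C\bigl(|\sin\theta|+m^{-1}+Z\bigr),\qquad\|Z\|_1\le C\eta.
$$

Let $J=\{\theta\in(0,\pi):1/L\le v(\theta)\le1-1/L\}$. On $J$ we have $w\ge1/(2L)$ and $\sin\theta\ge L^{-1/2}\ge1/m$. Thus

$$
m|H'|+m^2|H|\le C_0(\sin\theta+Z)\quad\text{on }J.\tag{10}
$$

The set $A=\{\theta\in J:Z\le\sin\theta\}$ satisfies

$$
\int_{J\setminus A}(\sin\theta+Z)\,d\theta\le C\eta.\tag{11}
$$

**The low frequencies.** Put $\Lambda_0(\theta)=v(\theta)+E_0(\theta)$. For large $L$, (9) gives $|E_0|\le w/4$ on $J$, so $\Lambda_0\in(0,1)$ there. Again by (9),

$$
\int_J\phi(\Lambda_0)\,dv=\int_J\phi(\Lambda_0)\Lambda_0'\,d\theta+O(\eta)=\int_0^1\phi+O(1/L).\tag{12}
$$

**The quadratic term.** On $A$, (10) gives $|H'|\le4C_0\sqrt w/m\le w/4$ for large $L$. Every point $u$ between $\Lambda_0$ and $\Lambda=\Lambda_0+H'$ then satisfies $|u-v|\le w(v)/2$, and hence $w(u)\ge w(v)/2$. Taylor's formula, (6) and (11) yield

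$$
\int_J\bigl(\phi(\Lambda)-\phi(\Lambda_0)\bigr)\,dv=\int_AgH'\,d\theta+O(K/m^2+\eta),\tag{13}
$$

where $g=\frac12\phi'(\Lambda_0)\sin\theta$.

**The linear term.** On $J$, (6) gives $|g|\le C\sqrt K$ and $|g'|\sin\theta\le CK(1+|E_0'|)$. Let $\bar H$ be $H$ truncated at the levels $\pm3C_0m^{-2}\sin\theta$.

The truncation is inactive near every point of $A$, so $\bar H'=H'$ almost everywhere on $A$. On the rest of $J$ we have $|\bar H'|\le C(\sin\theta+Z)/m$. Using (11) and then integrating by parts on the interval $J$, we obtain

$$
\Bigl|\int_AgH'\,d\theta\Bigr|\le\Bigl|\int_Jg\bar H'\,d\theta\Bigr|+C\frac{\sqrt K}{m}\eta\le C\frac K{m^2}+C\eta.\tag{14}
$$

The values of $v$ outside $v(J)$ contribute at most $2/L$ to the first integral in (5). Since $K/m^2=16/L$, equations (12)–(14) complete the proof. ∎

### A.3 Proof of Theorem 3.1(ii)

By (3), it suffices to construct a cdf $\Lambda$ on $[0,1]$ with $\frac12\le\Lambda'\le\frac32$ and the required two losses. We then take $F=\Lambda\circ\tilde F$ or $\tilde F=\Lambda^{-1}\circ F$, according to which density is prescribed.

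Assume first that $K\ge K_0$, a large absolute constant. Put

$$
L=\min\{K,1/\ell(\varepsilon)\},\qquad r=\lceil\sqrt K\rceil,\qquad m=\lceil20\sqrt{KL}\rceil\ge8r.
$$

For a small absolute constant $a\le1/8$, define

$$
\Lambda=v+E,\qquad E=\frac am\sin^2\theta\,\sin(m\theta)\cos(r\theta).
$$

Then $E$ vanishes at the endpoints, $|dE/dv|\le4a\le1/2$, and $|E|\le4aw/m$.

**The classical loss.** The derivative $dE/d\theta$ is a cosine polynomial whose frequencies are at least $m-r-2\ge m/2$. Thus $dE$ annihilates the polynomials in $v$ of degree less than $m/2$. By Lemma A.1(b), the classical loss is zero if $L=K$. Otherwise it is at most $e^{-m^2/(8K+8)}\le e^{-L}\le\varepsilon$.

**The dual loss.** We test against the polynomial $P(v)=\cos(2r\theta)$, of degree $2r\le K/2$. Since $4(2r)^2/K\le64$, Lemma A.1(a) gives

$$
e^{64}D_K(\tilde p,p)\ge\Bigl|\int_0^1\bigl(P(v+E)-P(v)\bigr)\,dv\Bigr|.
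$$

Expand the integrand in $E$. The linear term is $\int P'E\,dv=-\int P\,dE=0$. From $\partial_v=w^{-1/2}\partial_\theta$ we find

$$
P''=-4r^2w^{-1}\cos(2r\theta)+O(rw^{-3/2}),\qquad|P'''|\le Cr^3w^{-5/2}.
$$

As $|E|\le4aw/m\le w/2$, the cubic remainder is $O(a^3r^3/m^3)$. The quadratic term is

$$
\frac12\int P''E^2\,dv=-\frac{4a^2r^2}{m^2}\int_0^\pi\sin^3\theta\,\bigl[\sin^2(m\theta)\cos^2(r\theta)\cos(2r\theta)\bigr]d\theta+O\Bigl(\frac{a^2r}{m^2}\Bigr).
$$

The bracket equals $1/8$ plus a bounded number of cosines of frequency at least $2r$. Since $\int_0^\pi\sin^3\theta\,d\theta=4/3$, we conclude that

$$
e^{64}D_K(\tilde p,p)\ge\frac{a^2r^2}{m^2}\Bigl(\frac23-\frac Cr-Ca\Bigr).
$$

For small $a$ and large $K_0$, this gives $D_K(\tilde p,p)\ge c/L$, as required.

For each of the finitely many $2\le K<K_0$, take $\Lambda'=1+\frac12P_{K+1}$, where $P_{K+1}$ is the shifted Legendre polynomial with supremum norm one. The classical loss is zero, and the dual loss is positive by (2). Decreasing $c$ covers these cases. ∎

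## B Proofs of Section 4

This appendix contains:

- the construction of spurious zeros (Theorem 4.1);
- the constraint imposed by one segment in the target (Lemma B.2);
- the use of several segments to fix one projection (Lemmas B.3 and B.4);
- the category argument (Theorem 4.2).

### B.1 Proof of Theorem 4.1

Put $N=d+k+1$, and let $\rho$ be the density proportional to $(1+|x|^2)^{-N/2}$. Let $F^\rho$ be the common cdf of its projections, and let $F_s$ be the cdf of $s\#p_0$. Both are smooth with bounded derivatives on $\mathbb S^{d-1}\times\mathbb R$, and $F_s'>0$.

**Correcting functions.** Consider real Schwartz functions $\Psi$ with $\widehat\Psi\in C_c^\infty(\mathbb R\setminus\{0\})$. An integrable function orthogonal to all of them is zero. For each $s$, the functions $(F_s-\frac12)^{n-1}F_s'$, $1\le n\le K$, are linearly independent. By compactness of the sphere, there are therefore finitely many such functions $\Psi_j$ for which the matrix

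$$
A_{nj}(s)=n\int(F_s-\tfrac12)^{n-1}F_s'\,\Psi_j\,dt
$$

has rank $K$ for every $s$. Splitting into even and odd parts, we may assume that $\Psi_j(-t)=\pi_j\Psi_j(t)$ with $\pi_j=\pm1$. Since $F_{-s}(-t)=1-F_s(t)$, we have $A_{nj}(-s)=(-1)^{n-1}\pi_jA_{nj}(s)$.

Let $X$ be the Banach space of $z\in C^{N+1}(\mathbb S^{d-1};\mathbb R^K)$ with $z_n(-s)=(-1)^nz_n(s)$. For $z\in X$, put $a=A^\top z$, so that $a_j(-s)=-\pi_ja_j(s)$. This parity makes

$$
\widehat u_z(rs)=\sum_ja_j(s)\widehat{\Psi_j'}(r),\qquad r\in\mathbb R,
$$

a well-defined $C^{N+1}$ function on $\mathbb R^d$, supported in a fixed annulus. Hence $u_z$ is real and smooth, has integral zero, and satisfies

$$
|u_z(x)|\le C\|z\|_X(1+|x|)^{-N-1}.\tag{15}
$$

By the Fourier slice theorem, the signed density $\tilde p=(1-\tau)p_0+\tau\rho+u_z$ has projected cdfs

$$
\tilde F_s=(1-\tau)F_s+\tau F^\rho+\sum_ja_j(s)\Psi_j.
$$

**Solving the classical equations.** Let $Y=L^1((1+|x|)^{N+1}dx)$. For $1\le n\le K$, define

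$$
\Phi_n(z,\tau,p)(s)=\int\bigl(\tilde F_s(s^\top x)-\tfrac12\bigr)^np(x)\,dx-\int_0^1(u-\tfrac12)^n\,du.
$$

Each derivative in $s$ costs at most one factor of $1+|x|$, and $\tilde F_{-s}(-t)=1-\tilde F_s(t)$. Thus $\Phi$ is a continuous polynomial map from $X\times\mathbb R\times Y$ to $X$. It vanishes at $(0,0,p_0)$. Its derivative in $z$ at that point is multiplication by $AA^\top$, which is invertible on $X$.

The implicit function theorem gives a solution of $\Phi=0$ with $\|z\|_X\le C\tau$, whenever $\tau>0$ is small and $\|p-p_0\|_Y<\tau$.

**Positivity.** By (15), $|u_z|\le\tau\rho/2$ outside a ball that does not depend on $\tau$. Inside that ball, $(1-\tau)p_0>|u_z|$ for small $\tau$. Fix such a $\tau$. Then $\tilde p$ is a smooth positive density with finite $k$-th moment. Its tail is at least $\tau\rho/2$, so it differs from every member of $\mathcal D$. By (1), this proves (i).

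**The dual equations.** For the target $p_0$, integration by parts turns the dual equations into

$$
n\int(F_s-\tfrac12)^{n-1}F_s'\,(\tilde F_s-F_s)\,dt=0,\qquad1\le n\le K.
$$

They have the form $AA^\top z=\tau y$ for a fixed $y\in X$. The solution satisfies $\|z\|_X\le C\tau$, and the positivity argument proves (ii). ∎

### B.2 The constraint imposed by a segment

From now on $d\ge3$. For a probability measure $P$ with almost all projections atomless, put

$$
\mathcal Z(P)=\{\mu:D_2^{\mathbb S}(\mu,P)=0\}.
$$

Write $\mathcal D_c$ for the compactly supported members of $\mathcal D$.

**Lemma B.1 (Closedness).** *Suppose that $P_j\to P$ and $\mu_j\to\mu$ weakly, with $\mu_j\in\mathcal Z(P_j)$. Then $D_2(s\#\mu,s\#P)=0$ for every $s$ such that $s\#P$ is atomless.*

*Proof.* Choose $s_j\to s$ with $D_2(s_j\#\mu_j,s_j\#P_j)=0$. The projected measures converge weakly. The cdfs of $s_j\#P_j$ converge uniformly, because their limit is continuous. We may therefore pass to the limit in (1). ∎

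Applied to a constant sequence, the lemma shows that a zero of the sliced loss satisfies (1) in *every* direction with an atomless target projection.

Fix Euclidean coordinates. For $R>0$, let $\sigma_R$ be the uniform law on the segment $\{Re_2+\tau e_1:|\tau|\le1\}$. Define

$$
N_R=\{x_2=R,\ x_3=0\},\qquad T_R=\{|x_2-R|+|x_3|<R/2\},\qquad z=1-x_2/R.
$$

For $\varphi\in C_c(\mathbb R)$, set $\varphi_R(x)=|z|^{-1}\varphi(x_3/z)$, with value zero when $z=0$. As $R\to\infty$, we have $\varphi_R(x)\to\varphi(x_3)$ locally uniformly.

**Lemma B.2 (Segment constraint).** *Let $p\in\mathcal D_c$ be supported in $\{|x|<R/4\}$, and let $P=(1-\epsilon)p+\epsilon\sigma_R$ with $0<\epsilon<1$. Suppose $\mu\in\mathcal Z(P)$ has finite mean. Then there is $\kappa\ge0$ such that every nonnegative $\varphi\in C_c(\mathbb R)$ satisfies*

$$
\int\varphi_R\,d\mu\le\kappa\int\varphi_R\,p\,dx.\tag{16}
$$

*If moreover $\mu(T_R\setminus N_R)=0$ and $\varphi$ is supported in $[-b,b]$ with $R\ge b+4$, then equality holds, and $\varphi_R\le4\|\varphi\|_\infty$ holds $\mu$-almost everywhere.*

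*Proof.* **The projected cdf.** Put $y_\beta=x_3-\beta z$ and $t=\theta x_1+y_\beta$. Here $|\theta|\le1$, and $\beta$ ranges over a compact interval. Constants may depend on that interval and on $p,R,\epsilon,\mu$.

Let $\chi(u)=\max\{-1,\min\{u,1\}\}$. For $\theta\ne0$, the affine function $t$ has under $P$ the continuous cdf

$$
u\longmapsto c_\theta+G_\theta(u)+\tfrac\epsilon2\chi(u/|\theta|).
$$

Here $G_\theta$ is the contribution of $(1-\epsilon)p$, normalized by $G_\theta(0)=0$, and we suppress the dependence on $\beta$. Both $c_\theta$ and $G_\theta(u)$ are smooth, also at $\theta=0$, with bounded first derivatives. Moreover $uG_\theta(u)\ge0$.

We have $G_0'(0)=(1-\epsilon)f(\beta)$, where $f(\beta)$ is the density at zero of $y_\beta$ under $p$. The substitution $x_3=\beta z$ gives

$$
\int\varphi(\beta)f(\beta)\,d\beta=\int\varphi_R\,p\,dx.\tag{17}
$$

**The kink.** Apply (1) with $h(u)=(u-c_\theta)^2$. For $\theta\ne0$, this gives

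$$
\int\bigl(|G_\theta(t)|+\tfrac\epsilon2|\chi(t/\theta)|\bigr)^2d\mu=\int_0^1(u-c_\theta)^2\,du.\tag{18}
$$

For all $|\theta|\le1$, define

$$
\Theta(\theta)=\int_{N_R^c}\bigl(|G_\theta(t)|+\tfrac\epsilon2\bigr)^2d\mu+\int_{N_R}\bigl(|G_\theta(\theta x_1)|+\tfrac\epsilon2|\chi(x_1)|\bigr)^2d\mu-\int_0^1(u-c_\theta)^2\,du.
$$

The first two integrands are Lipschitz in $\theta$ with constant $C(1+|x_1|)$. Since $\mu$ has finite mean, $\Theta$ is Lipschitz, uniformly in $\beta$.

Subtract (18), noting that $t=\theta x_1$ on $N_R$. With $\chi=\chi(t/\theta)$, we obtain

$$
\begin{aligned}
\Theta(\theta)&=\int_{N_R^c}\Bigl(\epsilon|G_\theta(t)|(1-|\chi|)+\frac{\epsilon^2}4(1-\chi^2)\Bigr)d\mu\\
&=\frac{\epsilon^2}4\bigl(1+O(|\theta|)\bigr)\int_{N_R^c}(1-t^2/\theta^2)_+\,d\mu.
\end{aligned}\tag{19}
$$

The second line uses $|G_\theta(t)|\le C|\theta|$ when $|t|\le|\theta|$.

The sets $\{y_\beta=0\}\setminus N_R$ are pairwise disjoint, so they are $\mu$-null for all but countably many $\beta$. Fix a nonexceptional $\beta$. Dominated convergence in (19) gives $\Theta(0)=0$.

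Where $y_\beta\ne0$, the sign of $t$ is constant for small $\theta$. The first integral in $\Theta$ is therefore differentiable at zero, and so is the third. In the second, $|G_\theta(\theta x_1)|=(1-\epsilon)f(\beta)|\theta x_1|+o(|\theta|)$. Dominated convergence now gives

$$
\lim_{\theta\downarrow0}\frac{\Theta(\theta)+\Theta(-\theta)}{2\theta}=\epsilon(1-\epsilon)f(\beta)\int_{N_R}x_1\chi(x_1)\,d\mu.
$$

These quotients are bounded uniformly in the nonexceptional $\beta$. Multiply by $\varphi(\beta)$, integrate, and use (17) and (19). The result is

$$
\lim_{\theta\downarrow0}\int_{N_R^c}\varphi^\theta\,d\mu=\kappa\int\varphi_R\,p\,dx,\qquad\kappa=\frac{3(1-\epsilon)}\epsilon\int_{N_R}x_1\chi(x_1)\,d\mu,\tag{20}
$$

where

$$
\varphi^\theta(x)=\frac3{8\theta}\sum_\pm\int\varphi(\beta)\bigl(1-(x_1\pm y_\beta/\theta)^2\bigr)_+\,d\beta.
$$

**Passing to the limit.** Suppose $z\ne0$. Change variables from $\beta$ to $y_\beta/\theta$ and use $\int(1-u^2)_+\,du=4/3$. This shows that $\varphi^\theta\to\varphi_R$ and $0\le\varphi^\theta\le\|\varphi\|_\infty/|z|$. Fatou's lemma in (20) proves (16).

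Under the additional hypotheses, only points outside $T_R$ contribute to (20). If $|z|\ge1/4$, then $\varphi^\theta$ and $\varphi_R$ are at most $4\|\varphi\|_\infty$.

If $|z|<1/4$, then $|x_3|>R/4$, so $|y_\beta|\ge1$ for $|\beta|\le b$. In this case $\varphi_R=0$, and $\varphi^\theta$ vanishes unless $1/\theta\le1+|x_1|$. Thus $\varphi^\theta\to0$ and $\varphi^\theta\le(1+|x_1|)\|\varphi\|_1$. Dominated convergence gives equality in (16). ∎

### B.3 Fixing one projection

In this subsection, $\mathcal C$ is a weakly compact set of probability measures with finite mean. The set $O\subset\mathcal D$ is open and satisfies

$$
\mathcal Z(p)\cap\mathcal C\ne\emptyset\quad\text{for every }p\in O.\tag{21}
$$

Let $\sigma_R^\delta\in\mathcal D_c$ be a mollification of $\sigma_R$, supported within distance $\delta\le1$ of the segment. Given $p\in O\cap\mathcal D_c$, for every large $R$ we can choose $\epsilon_R\in(0,1/R)$ such that

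$$
p_R^\delta:=(1-\epsilon_R)p+\epsilon_R\sigma_R^\delta\in O\quad\text{for all }\delta\in(0,1].
$$

Indeed, $O$ contains a ball about $p$ for some norm $\|\cdot\|_{(n)}$. Once $R$ is large, $\|\sigma_R^\delta\|_{(n)}$ is bounded independently of $\delta$. Write $P_R=(1-\epsilon_R)p+\epsilon_R\sigma_R$. Then $p_R^\delta\to P_R$ weakly as $\delta\to0$, and $P_R\to p$ weakly as $R\to\infty$.

A *slab* is the closed region between two distinct parallel hyperplanes. We use repeatedly that an open set which is null along a weakly convergent sequence is null for the limit.

**Lemma B.3 (Emptying slabs).** *Let $S_1,\dots,S_n$ be slabs, any two of which are disjoint or nonparallel. If the support of $p\in O\cap\mathcal D_c$ misses all of them, then some $\mu\in\mathcal Z(p)\cap\mathcal C$ gives no mass to their interiors.*

*Proof.* We use induction on $n$, simultaneously for all $p$. The case $n=0$ is (21).

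Choose coordinates in which $S_n=\{|x_3|\le b\}$. Choose $e_2$ so that it is not orthogonal to the normal of any $S_i$ nonparallel to $S_n$. For large $R$ and small $\delta$, the support of $p_R^\delta$ then misses $S_1,\dots,S_{n-1}$.

Apply the induction hypothesis to $p_R^\delta$, and let $\delta\to0$ along a subsequence. Lemma B.1 gives $\mu_R\in\mathcal Z(P_R)\cap\mathcal C$ with no mass in the interiors of $S_1,\dots,S_{n-1}$.

Take a continuous $\varphi\ge0$ that is positive exactly on $(-b,b)$. For large $R$, the function $\varphi_R$ vanishes on the support of $p$. By (16), $\int\varphi_R\,d\mu_R=0$.

Let $\mu$ be a subsequential limit of $\mu_R$ as $R\to\infty$. It lies in $\mathcal Z(p)\cap\mathcal C$ and gives no mass to the first $n-1$ interiors. Local uniform convergence of $\varphi_R\ge0$ gives $\int\varphi(x_3)\,d\mu=0$, so the interior of $S_n$ is null too. ∎

**Lemma B.4 (Fixing a projection).** *For every $p\in O\cap\mathcal D_c$ and every unit vector $s$, some $\mu\in\mathcal C$ satisfies $s\#\mu=s\#p$.*

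*Proof.* Choose coordinates with $e_3=s$, and take $R$ large. The four slabs

$$
\{2\delta\le\pm(x_2-R+x_3)\le R/2\},\qquad\{2\delta\le\pm(x_2-R-x_3)\le R/2\}
$$

miss the support of $p_R^\delta$. Every point of $T_R\setminus N_R$ has a neighbourhood contained in one of them for all small $\delta$. Apply Lemma B.3 to $p_R^\delta$ and let $\delta\to0$ along a subsequence. We obtain $\mu_R\in\mathcal Z(P_R)\cap\mathcal C$ with $\mu_R(T_R\setminus N_R)=0$.

By Lemma B.2, there are constants $\kappa_R$, independent of $\varphi$, such that

$$
\int\varphi_R\,d\mu_R=\kappa_R\int\varphi_R\,p\,dx
$$

for each nonnegative $\varphi\in C_c(\mathbb R)$ and all sufficiently large $R$.

Pass to a subsequence with $\mu_R\to\mu\in\mathcal C$. The left side tends to $\int\varphi(x_3)\,d\mu$, by tightness, local uniform convergence and the bound $\varphi_R\le4\|\varphi\|_\infty$. Taking one $\varphi$ with $\int\varphi(x_3)p\,dx>0$ shows that $\kappa_R$ has a finite limit $\kappa$. Hence $s\#\mu=\kappa\,(s\#p)$. Both projections are probability measures, so $\kappa=1$. ∎

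### B.4 Proof of Theorem 4.2

We finish with a category argument. Arguments of this kind have been used for uniqueness in geometric tomography [VZ89].

Let $M$ be a positive integer and $r$ a rational number. Let $g$ be one of the functions $\pm\cos(\xi^\top x)$ or $\pm\sin(\xi^\top x)$, with $\xi\in\mathbb Q^d\setminus\{0\}$. Define

$$
\mathcal C=\Bigl\{\mu:\int|x|\,d\mu\le M,\ \int g\,d\mu\ge r\Bigr\},\qquad\mathcal E=\{p\in\mathcal D:\mathcal Z(p)\cap\mathcal C\ne\emptyset\}.
$$

The set $\mathcal C$ is weakly compact, and $\mathcal E$ is closed by Lemma B.1. The open set

$$
O=\operatorname{int}\mathcal E\cap\Bigl\{p:\int gp\,dx<r\Bigr\}
$$

satisfies (21). If it were nonempty, it would contain some $p\in\mathcal D_c$. Lemma B.4 with $s=\xi/|\xi|$ would then give $\mu\in\mathcal C$ with $\int g\,d\mu=\int gp\,dx<r$, a contradiction. So $O$ is empty.

Now suppose that $p\in\mathcal D$ has a zero $\mu\in\mathcal Z(p)$ with finite mean and $\mu\ne p$. Their characteristic functions differ at a nonzero rational point. For some $(M,r,g)$ we therefore have $p\in\mathcal E$ and $\int gp\,dx<r$. Since $O$ is empty, $p\in\partial\mathcal E$.

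These countably many boundaries are closed and nowhere dense. This proves that (i) is generic for $K=2$. By (1), a zero at any higher order is also a zero at order two.

For each pair $(K,k)$, Theorem 4.1(i) gives the conclusion of (ii) on an open set containing all strictly positive Schwartz densities. That set is dense. Intersecting over $(K,k)$, and with the generic sets for (i) and for strict positivity, completes the proof. ∎

## C Limitations

All results concern the population losses, rather than the differentiable surrogates used in training. Theorem 3.1 is sharp up to absolute constants, but we do not prove that Corollary 3.2 is sharp for $d\ge2$.

Genericity in Theorem 4.2 is topological. Its proof uses thin features far out in the tails and gives no stability rate, and by Theorem 4.1(ii) the identification statement excludes all strictly positive Schwartz targets. We do not know whether Theorem 4.2(i) holds for $d=2$, or without the finite-mean assumption.
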